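# How Far Partially Exchangeable Networks Can See: Window, Width and Depth for Regular Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately a partially exchangeable network (PEN) can summarize a parameter that acts beyond its window. The data are $M$ real-valued observations from a stationary hidden Markov model whose densities are bounded above and below and depend smoothly on a scalar parameter. The parameter first affects the observations at lag $r$. The network has $L$ sum-pooling layers of fixed orders $1\le d_1\le\dots\le d_L<r$, and each pools $K\le M$ numbers of $O(\log M)$ bits. For every such model, the optimal quadratic Bayes risk is, up to logarithms,
$$\min\Big\{1,\ \frac1M\Big(\frac MK\Big)^{\tau}\Big\},\qquad \tau=\Big\lceil\frac{r}{2(d_1+\dots+d_L)}\Big\rceil .$$
Networks of slowly growing width therefore see exactly twice the sum of their orders. Longer lags require polynomial width, and the parametric rate requires nearly linear width. The inner and outer maps may be arbitrary measurable functions. We make no claim about training.

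## 1. Introduction

We study what a partially exchangeable network can extract from a time series whose dependence does not fit in its window. Wiqvist et al. (2019) introduced these networks to learn summary statistics for approximate Bayesian computation (ABC). A PEN of order $d$ computes
$$\rho\Big(y_{1:d},\ \sum_{i=1}^{M-d}\phi(y_{i:(i+d)})\Big).$$
On a countable alphabet, they showed that this form represents the functions invariant under block switches, the symmetries of Markov chains studied by Diaconis and Freedman (1980). They conjectured an extension to uncountable alphabets. They also obtained good results on a noisy non-Markovian series, while naming the Markov assumption as the main limitation of the method.

For real-valued data, representation alone cannot explain this limitation. Take a Borel injection $\phi:[0,1]^2\to\mathbb R$ whose values are linearly independent over $\mathbb Q$ (von Neumann, 1928). Its pooled sum determines the multiset of consecutive pairs, and hence any series without ties. At infinite precision, a network of order one and width one loses nothing. We therefore work at finite precision and ask how window, width and depth trade against each other.

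Our **main contributions** concern the regular models of Definition 2, with fixed nondecreasing orders below the lag:

- We find the optimal risk of finite-precision PENs, up to logarithms, at every width $K\le M$ and every fixed depth (Theorem 1).
- We bound the Fisher information of all pooled vectors together (Theorem 2). The bound holds for each individual model, so it needs no specially constructed hard family.

## 2. Approximate Bayesian computation

ABC draws parameters from a prior, simulates data, and keeps the draws whose summaries are close to the observed summary. Fearnhead and Prangle (2012) proposed to use an estimate of the posterior mean as the summary. Jiang et al. (2017) and Wiqvist et al. (2019) fit a neural network $F$ to the corresponding loss
$$\mathbb E\,(F(Y)-\theta)^2,\tag{1}$$
with $\theta$ drawn from the prior. We study the infimum of (1) over an architecture. No amount of training data can reduce this part of the error.

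### 2.1 Learning summary statistics by pooling

Following Zaheer et al. (2017), lower bounds on the pooled dimension have mostly concerned universality for functions of sets (Wagstaff et al., 2019; Syed et al., 2026). For time series, Betken et al. (2026) prove a central limit theorem for a fixed convolutional network with global average pooling. Tian (2026) shows that pooled normalization can supply context beyond the receptive field. The broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025) asks what can be learned about dependence from two samples whose pairing is lost.

The closest results come from graph streaming. Kallaugher et al. (2018) show that the cost of counting subgraphs with one linear sketch is governed by the fractional vertex cover number. For a path of $r$ edges this number is $\lceil r/2\rceil$, which is our exponent when $L=d_1=1$. Building on Verbin and Yu (2011), Assadi and N (2021) prove an $n^{1-O(p/k)}$ space bound for a noisy $k$-cycle problem with $p$ passes. They also describe an algorithm that samples vertices, follows their neighbours and joins the resulting paths. Our upper bound adapts these sampling algorithms.

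Those lower bounds use specially built distributions on graphs with many small components, and each update sees one edge. Here the model is given, the data form one dependent trajectory, and the windows may grow from layer to layer. We obtain the exact exponent in this setting.

## 3. Deep partially exchangeable networks

### 3.1 Networks and models

**Definition 1 (Deep PEN).** Fix integers $1\le d_1\le\dots\le d_L=d$ and $\kappa\ge 3d+4$. A PEN of *orders* $(d_1,\dots,d_L)$ and *width* $K$ computes
$$S_t=\sum_{i=1}^{M-d_t}\phi_t\big(y_{i:(i+d_t)};\,y_{1:d},S_1,\dots,S_{t-1}\big),\qquad t=1,\dots,L,$$
and returns $\rho(\mathbf S)$, where $\mathbf S=(y_{1:d},S_1,\dots,S_L)$. The maps are measurable and may depend on $M$. Each $\phi_t$ takes values in $\{-M^\kappa,\dots,M^\kappa\}^K$.

For $L=1$ this is the original PEN with fixed-point features. The definition also covers fixed-point convolutional networks, without padding, striding or positional encodings, whose only nonlocal operations are $L$ global sums. There $d_t+1$ is the receptive field at the $t$-th sum.

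**Definition 2 (Regular model and lag).** Let $\Theta$ be a compact interval. Under each $\theta\in\Theta$, let $X_i=(Y_i,H_i)$ be a stationary Markov chain of order $m$ on $[0,1]\times\mathcal H$. Only $Y$ is observed. The space $\mathcal H$ is standard Borel, and densities are taken with respect to Lebesgue measure times a fixed probability measure on $\mathcal H$.

The model is **regular** if the density of $X_{1:(m+1)}$ is uniformly bounded above and away from zero, and is continuously differentiable in $\theta$ with uniformly bounded derivative.

The parameter has **lag $r$** if the law of $Y_{1:r}$ does not depend on $\theta$, while the map from $\theta$ to the law of $Y_{1:(r+1)}$ is injective with nowhere vanishing derivative.

The observations need not be Markov of any order. Increasing $m$ preserves regularity, so we assume $m\ge r$. We write $p$ for the density of any set of coordinates and $\dot p$ for its derivative in $\theta$. Constants $c,C>0$ and $\lambda<1$ may depend on the model, the prior, $r$, $\kappa$ and the orders. They never depend on $M$, $K$, $\theta$ or the network maps.

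We use two standard facts. The first follows by cancelling transition densities, and the second from Doeblin's condition.

- **(F1)** For consecutive intervals $I,I'$, the ratio $p(x_{I\cup I'})/(p(x_I)p(x_{I'}))$ lies in $[c,C]$. It depends only on the $m$ coordinates on each side of their junction.
- **(F2)** Uniformly, $p(x_{\le a-u},x_{\ge a})=p(x_{\le a-u})\,p(x_{\ge a})\,(1+O(\lambda^u))$ for $u\ge1$.

### 3.2 From network architecture to statistical accuracy

Put
$$D=d_1+\dots+d_L,\qquad \tau=\lceil r/(2D)\rceil .$$
Let $R(M,K)$ be the infimum of (1) over PENs of the given orders and width $K$.

**Theorem 1.** *Consider a regular model with lag $r>d$, and a prior whose density is bounded away from zero on some interval. For all large $M$ and all $1\le K\le M$,*
$$c\min\Big\{1,\frac1M\Big(\frac{M}{K\log M}\Big)^{\tau}\Big\}\ \le\ R(M,K)\ \le\ C\min\Big\{1,\frac1M\Big(\frac MK\Big)^{\tau}\Big\}.$$
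*The lower bound also holds for randomized functions of $\mathbf S$, including a draw from any ABC posterior based on $\mathbf S$.*

The lower bound rests on the next result. The Fisher information of $\mathbf S$ is $I_{\mathbf S}(\theta)=\|\mathbb E_\theta[\dot p/p\mid\mathbf S]\|_2^2$, where $\dot p/p$ is the score of $X_{1:M}$.

**Theorem 2.** *Consider a regular model and an integer $r>d$. At every $\theta$ where the derivative of the law of $Y_{1:r}$ vanishes, every PEN of the given orders and width $K$ satisfies*
$$I_{\mathbf S}(\theta)\le C\Big(1+M\Big(\frac{K\log M}{M}\Big)^{\tau}\Big).$$

*Proof of Theorem 1.* **Lower bound.** We use the van Trees argument (Gill and Levit, 1995). Choose a smooth density $\psi$, compactly supported in the interior of $\Theta$, such that $\int\psi'^2/\psi<\infty$ and the prior dominates $c\psi$. We may assume that the estimator $\hat\theta(\mathbf S)$ lies in $\Theta$. Integration by parts gives
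$$\int\mathbb E_\theta\big[(\hat\theta-\theta)(\dot p/p+\psi'/\psi)\big]\psi\,d\theta=1 .$$
Replace the score by its conditional expectation given $\mathbf S$. By Cauchy–Schwarz, the risk is at least $c/(1+\sup_\theta I_{\mathbf S}(\theta))$, and Theorem 2 gives the bound. Randomization cannot reduce quadratic risk.

**Upper bound.** Dyadic boxes determine signed measures on $[0,1]^{r+1}$. By compactness, finitely many of them have a vector of probabilities $\mu(\theta)$ with nowhere vanishing derivative. Adding finitely many more to separate distant parameters gives
$$|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|.$$
By minimum distance estimation, it suffices to estimate $\mathbb E_\theta\, g(Y_{1:(r+1)})$ for each box indicator $g$.

Divide $[0,1]$ into equal dyadic cells, between $M^3/2$ and $M^3$ in number, and replace each observation by its cell. For large $M$ this preserves $g$. The observed cells are distinct except with probability $O(1/M)$. Declare each cell an *anchor* independently with probability $\beta=K/(4DM)$.

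Layer 1 selects the windows that contain an anchor. Each later layer selects the windows that contain a cell occurring in a previously selected window.

To transmit the selection we use power sums, as in set reconciliation (Minsky et al., 2003). Encode windows as distinct nonzero residues $w$ modulo a prime $\wp\in(M^{3d+3},2M^{3d+3}]$. A selected window contributes $(w^j\bmod\wp)_{j=1}^K$, and other windows contribute zero. If at most $K$ windows are selected, Newton's identities recover them from $S_t$, and the next layer can make its selection.

Condition on a series with distinct cells. The indicators $A_i$ that position $i$ holds an anchor are then independent Bernoulli variables with mean $\beta$. Each layer selects at most $2D\sum_iA_i$ windows. By Chebyshev's inequality, this exceeds $K$ with probability $O(1/K)$. Otherwise the network recovers every consecutive pair within distance $D$ of an anchor.

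Let $o_j=\min\{(2j-1)D,r\}$ for $1\le j\le\tau$. These offsets are distinct, and the real intervals $[o_j-D,o_j+D]$ cover $[0,r]$. By joining recovered pairs, the outer map can list exactly those strings $Y_{i:(i+r)}$ that have anchors at all the offsets. It can therefore compute
$$\hat\mu_g=\frac1{(M-r)\beta^\tau}\sum_{i=1}^{M-r}g(Y_{i:(i+r)})\prod_{j=1}^\tau A_{i+o_j}.$$
Given the series, this expression has the empirical mean of $g$ as its expectation. Its variance is at most $(2r+1)/((M-r)\beta^\tau)$, since terms more than $r$ apart are independent. The empirical mean has variance $O(1/M)$ by (F2).

The output always lies in $\Theta$, so collisions and overflows add $O(1/K)$ to the risk. The total is $O(1/(M\beta^\tau))$. Some fixed anchor set does at least as well as this average. A constant estimator gives the other term of the minimum. ∎

**Real-valued features.** Suppose instead that the $\phi_t$ are real-valued and bounded by a fixed power of $M$, and that the $\phi_t$ and $\rho$ are Lipschitz in their pooled arguments with constants of the same kind. Rounding the features to a grid of mesh $M^{-C}$ then changes the output by at most $1/M$. The full data have Fisher information $O(M)$, so every risk is at least $c/M$. The rounding error is thus negligible, and the lower bound of Theorem 1 applies to these networks too.

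### 3.3 Decomposing the score

We now prove Theorem 2, with $\theta$ fixed and $M$ large. First we split the score into terms that each depend essentially on two distant parts of the series. Intervals below are sets of integers.

**Lemma 1.** *Under the assumptions of Theorem 2,*
$$\dot p/p=G_0+\sum_{\ell=r}^{3m}\ \sum_{u,v\ge1}\ \sum_{a=u}^{M-\ell-v+1}h_{\ell,u,v,a},\qquad \mathbb E[G_0\mid Y]=0,$$
*where each $h=h_{\ell,u,v,a}$ has the following properties.*

1. *It depends only on coordinates within distance $m$ of $(a-u,a+\ell+v)$.*
2. *It satisfies $|h|\le C\lambda^{u+v}$.*
3. *Its conditional mean is zero given all coordinates outside $(a-u,a]$, and also given all coordinates outside $[a+\ell,a+\ell+v)$.*

*Proof.* **Removing short marginals.** Set $\nu^0=\dot p$, which has total mass zero. Suppose that all marginals of $\nu^\ell$ on $\ell$ consecutive coordinates vanish. Let $\nu_{\ell,a}$ be its marginal on $[a,a+\ell]$, and put
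$$\mu_{\ell,a}=p(x_{<a})\,\nu_{\ell,a}(x_{a:(a+\ell)})\,p(x_{>a+\ell}),\qquad \nu^{\ell+1}=\nu^\ell-\sum_a\mu_{\ell,a}.$$
Integrating $\mu_{\ell,a}$ in either $x_a$ or $x_{a+\ell}$ gives zero. Hence its marginal vanishes on every interval that does not contain $[a,a+\ell]$. It follows that $\nu^{\ell+1}$ has zero marginals on $\ell+1$ consecutive coordinates. It also follows, by induction, that the $\nu_{\ell,a}$ are uniformly bounded for $0\le\ell\le m$.

By (F1), $\mu_{\ell,a}/p$ is bounded and depends only on $[a-m,a+\ell+m]$. For $r\le\ell\le m$, it has properties 1–3 with $u=v=1$.

For $\ell<r$, the hypothesis and induction show that $\nu_{\ell,a}$ has zero $Y$-marginal. So does the product $\mu_{\ell,a}$. We collect these terms $\mu_{\ell,a}/p$ in $G_0$.

**Decomposing the remainder.** The function $G=\nu^{m+1}/p$ is a sum of bounded terms, each depending on an interval of diameter at most $3m$. Each coordinate occurs in boundedly many terms. Write $G_{a,b}=\mathbb E[G\mid X_{a:b}]$, which is zero for $b-a\le m$. By telescoping,
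$$G=\sum_{b-a>m}\Gamma_{a,b},\qquad \Gamma_{a,b}=G_{a,b}-G_{a+1,b}-G_{a,b-1}+G_{a+1,b-1}.$$
At least $m$ coordinates lie strictly between $a$ and $b$. The Markov property therefore gives
$$\mathbb E[\Gamma_{a,b}\mid X_{>a}]=\mathbb E[\Gamma_{a,b}\mid X_{<b}]=0.\tag{2}$$
It also shows that a term of $G$ depending only on $X_{>a}$, or only on $X_{<b}$, contributes nothing to $\Gamma_{a,b}$. Thus $\Gamma_{a,b}$ is uniformly bounded, and it vanishes when $b-a>3m$.

**Localizing.** Let $E_u^-$ be conditional expectation given the coordinates outside $(a-u,a]$. Define $E_v^+$ in the same way for $[b,b+v)$. These operators commute because $b-a>m$. By (2),
$$\Gamma_{a,b}=\sum_{u=1}^{a}\ \sum_{v=1}^{M-b+1}(E^-_{u-1}-E^-_u)(E^+_{v-1}-E^+_v)\Gamma_{a,b}.$$
Each summand has properties 1 and 3 with $\ell=b-a$. By (2) and (F2), $\|E_u^-\Gamma_{a,b}\|_\infty\le C\lambda^u$ and $\|E_v^+\Gamma_{a,b}\|_\infty\le C\lambda^v$. The summand is therefore bounded by $C\lambda^{\max(u,v)}$. Replacing $\lambda$ by its square root gives property 2. ∎

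### 3.4 From one trajectory to a communication protocol

We will cut stretches of the series at $k$ places, with $s_j$ observations between cuts $j$ and $j+1$.

- If $\tau=1$, take $k=2$ and $s_1=d$. There are no centres.
- If $\tau\ge2$, take $k=2L(\tau-1)+1$. Let $(s_1,\dots,s_{k-1})$ consist of $\tau-1$ repetitions of $(d_L,\dots,d_1,d_1,\dots,d_L)$. The cuts $(2i-1)L+1$, for $1\le i<\tau$, are the *centres*.

In both cases $s=\sum_js_j\le r-1$.

For $1\le t\le L$, let $\mathcal P_t$ be the partition of $\{1,\dots,k\}$ into the *central cells* $[z-t+1,z+t-1]$, one for each centre $z$, and singletons. Let $\mathcal P_0$ consist of singletons. The partitions become coarser with $t$. Each has at least two cells, its first cell is $\{1\}$, and no two central cells are adjacent. Since the orders are nondecreasing,
$$s_j<d_t\quad\Longrightarrow\quad j\text{ and }j+1\text{ lie in the same cell of }\mathcal P_t.\tag{3}$$

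**Definition 3 (Protocol).** A protocol of cost $B\ge1$ on inputs $\omega_1,\dots,\omega_k$ has $L$ rounds. In round $t$, all cells $P\in\mathcal P_t$ announce a message simultaneously. The message of $P$ takes at most $e^B$ values. It is a function of $\omega_P=(\omega_j)_{j\in P}$ and the transcript $\Pi_{t-1}$ of the earlier rounds.

**Proposition 1.** *Let $Z_{j,i}$, for $0\le j\le k$ and $1\le i\le n$, be independent, with atomless laws $Q_j$ on standard Borel spaces. Let $|g_i|\le1$, and suppose that $g_i(z_0,\dots,z_k)$ integrates to zero in $z_0$ and also in $z_k$. Take as inputs the unordered sets*
$$\omega_1=\{(i,Z_{0,i},Z_{1,i}):i\le n\},\qquad \omega_j=\{(Z_{j-1,i},Z_{j,i}):i\le n\}\quad(j\ge2).$$
*Every protocol of cost $B$ satisfies*
$$\Big\|\mathbb E\Big[\sum_ig_i(Z_{0,i},\dots,Z_{k,i})\ \Big|\ \Pi_L\Big]\Big\|_2^2\le C\big(1+n(B/n)^\tau\big),$$
*where $C$ depends only on $k$ and $L$.*

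The proof is in Appendix A. To apply it we must handle two difficulties. The fragments of a series have to join into one trajectory, and they are dependent. We deal with the first by folding each stretch back on itself. For the second we use a splitting construction in the spirit of Nummelin (1978).

*Proof of Theorem 2.* Fix $(\ell,u,v)$ in Lemma 1. Write $h_a$ for the corresponding terms and $\eta=C\lambda^{u+v}$ for their bound.

**Folding.** Divide the block $J_a=(a-u,a+\ell+v+s)$ into consecutive pieces
$$F_0,\ F_1,\dots,F_{k-1},\ F_k,\ F'_{k-1},\dots,F'_1,$$
where $F_0=(a-u,a]$ and $|F_j|=|F_j'|=s_j$ for $1\le j<k$. Since $s<\ell$, the piece $F_k$ contains $[a+\ell,a+\ell+v)$.

Let $\Lambda=|J_a|+m\le C(u+v)$, and consider one residue class of $a$ modulo $\Lambda$. We claim that
$$\Big\|\mathbb E\Big[\sum_{a\text{ in the class}}h_a\ \Big|\ \mathbf S\Big]\Big\|_2^2\le C\eta^2\Lambda^{\tau-1}\big(1+M(B/M)^\tau\big),\qquad B=K\log(2M^{\kappa+1}+1).\tag{4}$$
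If $M<8\Lambda$, the class has boundedly many terms and the claim is trivial. Otherwise, discard the at most two terms whose blocks are not contained in $(d,M]$. There remain $n_0\ge M/(2\Lambda)$ blocks, separated by gaps of length $m$.

**Splitting.** Given all coordinates outside these blocks, the blocks are independent, with densities $p_a$. Let $Q$ be the product of the stationary densities of the $2k$ pieces. By (F1), $c_0Q\le p_a\le CQ$, with constants independent of $u$ and $v$.

Given $X$, flag each block independently with probability $c_0Q/p_a$. Put $g_a=h_ap_a/(c_0Q)$. Then $|g_a|\le C\eta$ and
$$\mathbb E[\mathbf 1_{\{a\text{ flagged}\}}\,g_a\mid X]=h_a.$$
We may therefore replace the sum in (4) by the sum of $g_a$ over flagged blocks.

Condition on the flags and on all coordinates outside the flagged blocks, and call this information $\mathcal E$. It includes $Y_{1:d}$. The flagged blocks are now independent with density $Q$. In each of them, set
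$$Z_0=X_{F_0},\qquad Z_j=(X_{F_j},X_{F_j'})\quad(1\le j<k),\qquad Z_k=X_{F_k}.$$
These variables are independent and atomless, with the same laws in every block. By property 1, $g_a$ is a function of its own block. By property 3, it integrates to zero in $Z_0$ and in $Z_k$.

**Simulating the network.** Give level $j$ to the positions of $Z_j$, and level $0$ to all positions outside flagged blocks. Neighbouring positions differ in level by at most one. A window of layer $t$ meets at most one block, and its levels form an interval $[j_1,j_2]$.

If $j_1<j<j_2$, the window contains a whole piece of level $j$ together with both neighbouring positions, so $s_j<d_t$. By (3), the cuts $j_1+1,\dots,j_2$ lie in one cell of $\mathcal P_t$. Assign the window to the cell containing $\max(j_2,1)$.

The first cell receives only windows with levels in $\{0,1\}$, and it knows their values from $\omega_1$ and $\mathcal E$. Any other cell $P$ can join its pairs, since the values are almost surely distinct. It obtains the unordered set of tuples $(Z_{\min P-1},\dots,Z_{\max P})$. Its windows occupy the same positions in every flagged block, so it knows them as a multiset.

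Each cell can thus announce its share of $S_t$. Given $\mathcal E$, this is a protocol of cost $B$ whose transcript determines $\mathbf S$.

**Summing.** The number $n$ of flagged blocks is binomial with parameters $n_0$ and $c_0$. When $n\ge c_0n_0/2$, apply Proposition 1 and use $n^{1-\tau}\le C(\Lambda/M)^{\tau-1}$. The complementary event has probability at most $e^{-c_0n_0/8}$. On it, the conditional second moment is at most $C\eta^2n_0$, because the terms are independent and centred. Conditional Jensen's inequality now gives (4).

Finally, take square roots in (4) and sum over the $\Lambda$ residue classes and over $(\ell,u,v)$. The series $\sum_{u,v}\lambda^{u+v}(u+v)^{(\tau+1)/2}$ converges. Since $\mathbb E[G_0\mid\mathbf S]=0$ and $B\le CK\log M$, the theorem follows. ∎

### 3.5 Choosing a network for ABC

Under the assumptions of Theorem 1, three consequences are immediate.

- **Reach.** If $r\le2D$, any width $K\to\infty$ gives consistent summaries. If $r>2D$, no width $K=M^{o(1)}$ does.
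- **Thresholds.** The risk tends to zero when $K/M^{1-1/\tau}\to\infty$. It stays bounded away from zero when $K\log M=O(M^{1-1/\tau})$.
- **Parametric rate.** Risk $O(1/M)$ requires $K\ge cM/\log M$ at every fixed depth. In contrast, one layer of order $r$ attains this rate with bounded width, by pooling the box indicators.

For example, a convolutional network with kernel size two and a global sum after each of its $L$ layers has orders $d_t=t$. Its receptive field spans lag $L$. A PEN with these orders and slowly growing width reaches lag $L(L+1)$, and no further.

## 4. Examples

### 4.1 Circular autoregressive model

Let $Y$ have uniform marginals and transition density
$$1+\theta\cos\big(2\pi(y_i-y_{i-r})\big),\qquad|\theta|\le\tfrac12,$$
with a uniform prior. Any $r$ consecutive observations are independent, and $\mathbb E_\theta\cos(2\pi(Y_{r+1}-Y_1))=\theta/2$. The model is therefore regular with lag $r$. For $r=12$, Theorem 1 gives the following, up to logarithms.

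| Orders | $\tau$ | Optimal risk | Width threshold for consistency |
|---|---|---|---|
| $(1)$ | 6 | $\min(1,M^5/K^6)$ | $M^{5/6}$ |
| $(2)$ | 3 | $\min(1,M^2/K^3)$ | $M^{2/3}$ |
| $(1,2)$ | 2 | $\min(1,M/K^2)$ | $M^{1/2}$ |
| $(1,2,3)$ | 1 | $1/K$ | any $K\to\infty$ |
| $(11)$ | 1 | $1/K$ | any $K\to\infty$ |

### 4.2 Autoregressive model with observational noise

Let $H$ be the preceding chain, and observe $Y_i=H_i+\xi_i$ modulo one. The noise variables are independent with density $1+\frac12\cos(2\pi x)$. The pair $(Y,H)$ is a regular model. Any $r$ consecutive observations are again independent and uniform, and $\mathbb E_\theta\cos(2\pi(Y_{r+1}-Y_1))=\theta/32$. The same rates apply.

## 5. Discussion

For regular models whose lag exceeds the window, the polynomial rate of a finite-precision PEN depends on the model only through that lag. It depends on the architecture only through the width and the sum of the orders. Whether the observations are Markovian plays no role in the rate.

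Several restrictions remain. The bounds differ by a factor $(\log M)^\tau$, and the lag, depth and orders are fixed as $M$ grows. Regularity excludes the Gaussian autoregressive and moving average models used by Wiqvist et al. (2019). The lower bound uses nondecreasing orders, through (3).

The upper bound uses about $3\log_2M$ binary digits of each observation to recognize it in different windows. We have not shown that gradient descent finds such networks. The lower bound holds however the network is trained.

## A. Supplementary Material

We prove Proposition 1 by reducing it to a finite problem. Let $V_0,\dots,V_k$ be sets of size $N$. The input $\omega_j$ is a uniform perfect matching between $V_{j-1}$ and $V_j$, with an independent uniform sign on each edge. The $k$ inputs are independent.

The matchings form $N$ disjoint paths $\gamma$. For an interval $I$ of cuts, let $\varepsilon_I(\gamma)$ be the product of the signs of $\gamma$ at those cuts. Fix a protocol of cost $B$. In Sections A.1 and A.2 we assume $N\ge8$ and $\beta=B/N\le1$.

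### A.1 Refining messages

For a nonempty subset $E$ of a finite space $\Omega$, write $\operatorname{def}(E)=\log(|\Omega|/|E|)$. The next lemma abstracts the density-restoring partitions of Göös et al. (2017), which Fei et al. (2025) use for matchings.

**Lemma 2.** *Consider a message with at most $e^B$ values on a finite set $E$, and a real function $\Phi$ on the nonempty subsets of $E$. There is a partition of $E$ refining the message such that each part minimizes $\Phi$ among its own nonempty subsets. Moreover, the part $E'$ containing a uniform point satisfies $\Phi(E')\le\Phi(R)$ for a random set $R\subseteq E$ with*
$$\mathbb P\big(\log(|E|/|R|)>B+x\big)\le e^{-x}\qquad(x\ge0).$$

*Proof.* In each message class, repeatedly remove a subset that minimizes $\Phi$ among the nonempty subsets of what remains. Let $R$ be what remained just before $E'$ was removed. In each class, at most $e^{-B-x}|E|$ points have $|R|<e^{-B-x}|E|$. ∎

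### A.2 Counting jointly selected paths

A *weight system* gives, for each $t\ge1$ and $P\in\mathcal P_t$, weights $w_P^t\in[0,1]$ to the $N$ subpaths through $P$. The weights must be functions of $(\omega_P,\Pi_{t-1})$, and their sum must have $L^q$ norm at most $C_qB$ for every integer $q\ge1$.

For a union $I$ of cells of $\mathcal P_t$, put $w_I^t=\prod_{P\subseteq I}w_P^t$. Set $w^0=0$. In particular, $w_P^{t-1}$ is defined for $P\in\mathcal P_t$.

**Lemma 3.** *Let $\mathcal A\subseteq\mathcal P_t$, and let $P_*\in\mathcal A$ be either adjacent to a cell outside $\mathcal A$ or the second cell of $\mathcal P_t$. Every weight system satisfies*
$$\mathbb E\sum_\gamma\ \prod_{P\notin\mathcal A}w_P^{t-1}(\gamma)\prod_{P\in\mathcal A\setminus\{P_*\}}w_P^t(\gamma)\le C(1+N\beta^\tau),$$
*where $C$ depends only on $k$, $L$ and the constants $C_q$.*

*Proof.* **Step 1: making the undetermined edges spread out.** For a set $E$ of inputs of a cell, let $F(E)$ be the set of unsigned edges common to all its members. Put
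$$\Psi(E)=\operatorname{def}(E)-|F(E)|\log(N/e^2).$$
Any $f$ prescribed edges occur with probability at most $(e/N)^f$, so $\Psi(E)\ge|F(E)|$. The function $\Psi$ is additive on products, and $\Psi(R)\le\Psi(E)+\log(|E|/|R|)$ for $R\subseteq E$.

We construct sets $\Omega_P^t\ni\omega_P$, starting from the full input spaces. For $P\in\mathcal P_t$, let $\Omega_P^{t-1}$ be the product of the sets of its subcells. Apply Lemma 2 to this product, the message of $P$, and $\Psi$. Let $\Omega_P^t$ be the part containing $\omega_P$. It is a function of $(\omega_P,\Pi_{t-1})$, and by induction $|F(\Omega_P^t)|$ has $L^q$ norm at most $C_qB$.

Let $\mathcal G_t$ record all these sets up to round $t$. It determines $\Pi_t$. Given $\mathcal G_t$, the $\omega_P$ are independent and uniform on their sets.

By minimality of $\Psi$, any $f$ edges outside $F(\Omega_P^t)$ occur together with conditional probability at most $(e^2/N)^f$. This also holds at time zero, and it is preserved by products.

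For $P\in\mathcal P_t$, call a subpath through $P$ *frozen* if all its edges lie in $F(\Omega_P^{t-1})$. For any $h$ disjoint pairs of endpoints,
$$\mathbb P\big(\text{each pair is joined through }P\text{ by a non-frozen subpath}\mid\mathcal G_{t-1}\big)\le(C/N)^h.\tag{5}$$
Indeed, fix the $f\ge1$ cuts at which a route uses edges outside $F(\Omega_P^{t-1})$. The common edges form partial matchings, so at most $N^{f-1}$ such routes join two given endpoints. Actual subpaths are disjoint. A union bound over disjoint routes gives (5).

Enlarge the weights recursively, replacing $w_P^t$ by the maximum of itself, $w_P^{t-1}$, and the indicator that the subpath lies in $F(\Omega_P^t)$. This is again a weight system, and it suffices to prove the lemma for it. Now
$$0\le w_P^t-w_P^{t-1}\le1-w_P^{t-1}\le\mathbf 1_{\{\text{not frozen}\}}.\tag{6}$$

**Step 2: joining pieces.** In an interval $I$ of cells of $\mathcal P_t$, designate $g$ cells as *connectors*. They separate $g+1$ pieces, some possibly empty. Give the subpaths of each piece weights in $[0,1]$ that are determined by its own inputs and $\Pi_{t-1}$. Call their totals $W_0,\dots,W_g$. An empty piece consists of $N$ vertices of weight one.

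Let $W$ be the sum of the products of these weights over the subpaths through $I$ that are non-frozen at every connector. Then
$$\|W\|_q\le C_q\Big(1+N\Big\|\prod_{i=0}^g\frac{W_i}N\Big\|_q\Big).\tag{7}$$

To see this, condition on $\mathcal G_{t-1}$ and on the inputs of all other cells than the connectors. A *candidate* is a choice of one subpath in each piece, and the candidates have total weight $\prod_iW_i$. Distinct realized candidates are disjoint. By (5) and conditional independence, any $h$ distinct candidates are all realized with probability at most $(C/N)^{gh}$.

Expand $W^q$, group the terms by their distinct candidates, and use that weights are at most one. The conditional expectation of $W^q$ is at most $C_q\sum_{h=1}^q(N^{-g}\prod_iW_i)^h$, which proves (7).

**Step 3: induction on rounds.** For a nonempty interval $I$ of cells of $\mathcal P_t$, let $e_t(I)$ be one plus the number of its central cells that are neither first nor last in $I$. This function is monotone in $I$.

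It is also subadditive over covers by intervals. Splitting an interval in two turns at most one interior central cell into an end cell, because central cells are never adjacent. For the full interval, $e_t=\tau$.

We claim that, for every $q$,
$$\Big\|\sum_\gamma w_I^t(\gamma)\Big\|_q\le C_q\big(1+N\beta^{e_t(I)}\big).\tag{8}$$
Write each factor as $w_P^{t-1}+(w_P^t-w_P^{t-1})$ and expand. In a given term, call a cell *old* if it takes the first summand and *new* otherwise. For $t=1$, only the term with no old cells survives.

Make every new cell adjacent to an old cell a connector. In each maximal run of the remaining new cells, make the second, fourth, and subsequent even cells connectors. Bound the connector factors by (6).

The nonempty pieces are of two kinds. A maximal old run $I'$ satisfies (8) with exponent $e_{t-1}(I')$, by induction. A single new cell satisfies the same bound with exponent $1$. By (7) and Hölder's inequality, the term has $L^q$ norm at most $C_q(1+N\beta^{e'})$, where $e'$ is the sum of these exponents.

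It remains to check that $e'\ge e_t(I)$. Extend each old run $I'$ by its neighbouring cells in $I$. An interior central cell of the extension lies in $I'$, and it contains a central cell of $\mathcal P_{t-1}$ together with both neighbours of that cell. The extension therefore has $e_t$-value at most $e_{t-1}(I')$.

Extend each single new piece by the next cell of its run, if there is one. This extension has $e_t$-value $1$. The extensions cover $I$, so subadditivity proves (8).

**Step 4: the missing factor.** In the expression of the lemma, insert $1=w_{P_*}^{t-1}+(1-w_{P_*}^{t-1})$ and expand as in Step 3. Cells outside $\mathcal A$ are always old.

Whenever $P_*$ is new, our rule makes it a connector. This is clear if it has an old neighbour. Otherwise it is the second cell of $\mathcal P_t$, and hence the second cell of its run. Its factor is bounded by (6), so Step 3 applies to the full interval and gives exponent $\tau$. ∎

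### A.3 From counting to cancellation

**Lemma 4.** *Let $\chi:V_0\times\dots\times V_k\to[-1,1]$ and $T=\sum_\gamma\chi(\gamma)\varepsilon_{[1,k]}(\gamma)$. For all $N,B\ge1$,*
$$\|\mathbb E[T\mid\Pi_L]\|_2^2\le C\big(1+N(B/N)^\tau\big).$$

*Proof.* Since $\mathbb ET^2\le N$, we may assume $N\ge8$ and $B\le N$. Condition on all the matchings. We refine the transcript so that the signs have bounded covariance. The aim is related to the measure decompositions of Eldan (2020).

**Bounded covariance.** For a set $E$ of sign configurations in a cell $P$, let $b(E)\in[-1,1]^N$ be the mean of $\varepsilon_P$ on $E$. On the full space, $\varepsilon_P$ is uniform on the cube. Data processing, subadditivity of entropy and Pinsker's inequality give $|b(E)|^2\le2\operatorname{def}(E)$. Hence
$$\Phi(E)=\operatorname{def}(E)-\tfrac14|b(E)|^2\quad\text{satisfies}\quad\tfrac12\operatorname{def}(E)\le\Phi(E)\le\operatorname{def}(E).\tag{9}$$

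Suppose that $E$ minimizes $\Phi$ among its subsets. For any partition of $E$ into sets $E_i$ of relative sizes $\alpha_i$,
$$\sum_i\alpha_i|b(E_i)-b(E)|^2=\sum_i\alpha_i\big(|b(E_i)|^2-|b(E)|^2\big)\le4\sum_i\alpha_i\log\frac1{\alpha_i}.$$
Take a unit vector $x$, and let $\sigma^2$ be the variance of $\xi=\langle x,\varepsilon_P-b(E)\rangle$ on $E$. Partition $E$ by the integer nearest to $\xi$.

The left side is then at least $\sigma^2-\frac14$. Since $\sum_{z\in\mathbb Z}e^{-|z|}<3$, Gibbs' inequality bounds the entropy on the right by $\sigma+\frac12+\log3$. Thus $\sigma\le6$, and the covariance of $\varepsilon_P$ on $E$ has operator norm at most $36$.

**The refined transcript.** Construct sets $\Sigma_P^t$ of sign configurations as in Step 1 of Lemma 3, now using $\Phi$. Each is a function of $(\omega_P,\Pi_{t-1})$. By Lemma 2, (9) and induction, $\|\operatorname{def}(\Sigma_P^t)\|_q\le C_qB$.

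Let $\mathcal F_t$ record the matchings and these sets up to round $t$. It determines $\Pi_t$. Given $\mathcal F_t$, the configurations of the cells are independent and uniform on their sets. Write $b_P^t=\mathbb E[\varepsilon_P\mid\mathcal F_t]$. The coordinatewise maxima
$$w_P^t=\max\{(b_P^t)^2,(b_P^{t-1})^2\}$$
form a weight system. Conditional means multiply across subcells, so $(b_P^{t-1})^2\le w_P^{t-1}$.

Given $\mathcal F_{t-1}$, the increments $\Delta_P=b_P^t-b_P^{t-1}$, for $P\in\mathcal P_t$, are independent and centred. They satisfy $\Delta_P^2\le4w_P^t$.

Each $P$ has at most three subcells. The Efron–Stein inequality therefore bounds the conditional covariance of $\varepsilon_P$ by $108$ in operator norm. The same bound holds for $\Delta_P$.

**The martingale.** Put
$$T_t=\mathbb E[T\mid\mathcal F_t]=\sum_\gamma\chi(\gamma)\prod_{P\in\mathcal P_t}b_P^t(\gamma).$$
Then $T_0=0$, and
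$$T_t-T_{t-1}=\sum_{\emptyset\ne\mathcal A\subseteq\mathcal P_t}\ \sum_\gamma\chi(\gamma)\prod_{P\notin\mathcal A}b_P^{t-1}(\gamma)\prod_{P\in\mathcal A}\Delta_P(\gamma).$$
For each $\mathcal A$, choose $P_*\in\mathcal A$ adjacent to its complement. If $\mathcal A=\mathcal P_t$, choose the second cell.

Given $\mathcal F_{t-1}$ and the other increments, the inner sum is a linear form in $\Delta_{P_*}$, with one coordinate per path. Its second moment is at most $108$ times the sum of its squared coefficients. By Lemma 3, the expectation of that sum is at most $C(1+N(B/N)^\tau)$.

There are boundedly many pairs $(t,\mathcal A)$, and $\|\mathbb E[T\mid\Pi_L]\|_2\le\|T_L\|_2$. This proves the lemma. ∎

### A.4 Proof of Proposition 1

We may assume that $n\ge2$ is even. Otherwise, condition on the last tuple and discard its bounded contribution. Write $Z_i=(Z_{0,i},\dots,Z_{k,i})$.

Let $E_j$ integrate coordinate $j$ against $Q_j$, and put
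$$f_i=\prod_{j=1}^{k-1}\big(\mathrm{Id}-\tfrac12E_j\big)g_i .$$
These functions are bounded and integrate to zero in each end coordinate. Since $E_j^2=E_j$, we also have $\prod_{j=1}^{k-1}(\mathrm{Id}+E_j)f_i=g_i$.

For $i\ne i'$, define
$$U_{i,i'}=\sum_{\sigma\in\{i,i'\}^{k+1}}(-1)^{\mathbf 1\{\sigma_0\ne\sigma_k\}}\,f_{\sigma_0}(Z_{0,\sigma_0},\dots,Z_{k,\sigma_k}).$$
On conditioning on $Z_i$, only the terms with $\sigma_0=\sigma_k=i$ survive. Hence $\mathbb E[U_{i,i'}\mid Z_i]=g_i(Z_i)$, and likewise for $i'$.

The variables $U_{i,i'}-g_i(Z_i)-g_{i'}(Z_{i'})$ are therefore bounded and pairwise orthogonal. It follows that
$$\Big\|\sum_ig_i(Z_i)-\frac1{n-1}\sum_{i<i'}U_{i,i'}\Big\|_2\le C.$$
The second sum, with its normalization, is the average over all perfect pairings of $\{1,\dots,n\}$ of $\sum_{\{i,i'\}\text{ paired}}U_{i,i'}$. By convexity, it suffices to treat one fixed pairing.

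Attach the label $i$ to $Z_{0,i}$. Let $V_j$ be the set of the $N=n/2$ unordered pairs $\{Z_{j,i},Z_{j,i'}\}$ given by the pairing, and condition on $V_0,\dots,V_k$. Order the two members of each pair by a fixed Borel order.

The input $\omega_j$ now amounts to a perfect matching between $V_{j-1}$ and $V_j$, with a sign on each edge recording whether it preserves that order. For each $j\ge1$, the assignment of values to indices is uniform among those respecting the pairs, independently across $j$. The signed matchings are consequently independent and uniform.

Each pair $\{i,i'\}$ corresponds to a path $\gamma$, and each term of $U_{i,i'}$ chooses one member from every vertex of $\gamma$. Let $\zeta_0,\zeta_k\in\{\pm1\}$ record whether it chooses the smaller member at each end. The two end choices have the same index exactly when $\zeta_0\zeta_k=\varepsilon_{[1,k]}(\gamma)$. Thus
$$U_{i,i'}=\chi(\gamma)\,\varepsilon_{[1,k]}(\gamma),$$
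where $\chi(\gamma)$ is the sum of $\zeta_0\zeta_kf$ over all choices, with $f$ indexed by the label chosen at level $0$. This quantity is bounded and depends only on the vertices of $\gamma$. Lemma 4 and conditional Jensen's inequality complete the proof. ∎
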